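\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[authoryear,round]{natbib}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\VoV}{\mathrm{VoV}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Estimation of the price-volatility cojump correlation:\\ A phase transition at jump activity $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The discontinuous leverage effect is commonly reported as the correlation between simultaneous jumps of a price and its volatility. We determine how well this correlation can be estimated from $n$ noisy prices when infinitely many jumps contribute to it. We work in a bounded semimartingale model with regular coefficients and i.i.d.\ sub-Gaussian noise. Price jumps come from a stochastically scaled L\'evy process, all jump activity is bounded by a known $r<2$, and a volatility jump at a price jump is at most proportional to it. For $r<4/3$ the minimax rate is $n^{-1/8}$, and a feasible central limit theorem holds at this rate. For $r\ge 4/3$ the minimax rate is $n^{-(2-r)/(8-2r)}$, up to logarithms. The same rates hold for the volatility of volatility if volatility jumps only together with the price. Without that restriction they are unattainable for every $r>1$. Price jumps thus allow us to measure, in aggregate, volatility jumps that could not otherwise be told from Brownian motion.

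\medskip\noindent
\emph{Keywords:} High-frequency data, infinite variation, market microstructure, minimax rate, volatility jump, volatility of volatility
\end{abstract}

\section{Introduction}

Falling stock prices tend to come with rising volatility. Whether this is also true of jumps is disputed, and the dispute is conducted in terms of a correlation. \citet{br16} find a strongly negative correlation between index jumps and simultaneous volatility jumps, whereas \citet{jkm17} find almost none. For individual NASDAQ stocks, \citet{bnw19} obtain a median near zero, and medians near $\pm0.3$ once upward and downward price jumps are separated.

On a fixed time span, the theory for this correlation is, to our knowledge, confined to finitely many jumps. \citet{aflwy17} derive a limit law for its numerator, the discontinuous leverage effect (DLE), without noise. \citet{jt10} treat general cojump functionals, but under infinite activity they need a weight that vanishes with the price jump. \citet{bw18} test for volatility jumps at large price jumps under noise. The closest work is \citet{bnw19}. For finitely many jumps and noisy data, they prove a central limit theorem for the DLE and an error bound for the correlation, both at nearly the rate $n^{-1/8}$. They leave open whether any distribution theory exists once infinitely many small jumps are included. This case matters, since the activity estimates of \citet{aj09} for individual stocks point to infinite variation.

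The main obstacle is the denominator. It contains the sum of squared volatility jumps over all price-jump times, and volatility is latent. A single volatility jump is measured with an error of order $n^{-1/8}$. Squaring and adding such estimates accumulates their errors, while discarding the small ones loses a substantial part of the sum. Balancing the two effects suggests the rate $n^{-(2-r)/8}$ for jump activity $r>1$. This is the analogue of the rate that \citet{jr14} found for separating the Brownian and jump variation of an observed process.

We show that one can do polynomially better. Our setting, specified in Section~\ref{sec:model}, has bounded and regular coefficients, i.i.d.\ sub-Gaussian noise, and price jumps driven by a L\'evy process with a stochastic scale. Its essential restriction is that a volatility jump which accompanies a price jump is at most proportional to it. Given a bound $r$ on the jump activity, we obtain three results.
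\begin{enumerate}
\item The minimax rate for the correlation is $n^{-1/8}$ if $r<4/3$. If $4/3\le r<2$, it is $n^{-(2-r)/(8-2r)}$ up to logarithmic factors.
\item For $r<4/3$ there is a joint stable central limit theorem for the DLE and the two jump variations, at the exact rate $n^{1/8}$. It gives confidence intervals for the correlation whenever the latter is defined and differs from $\pm1$. In our setting this answers the question of \citet{bnw19}, including a range of infinite variation.
\item If volatility jumps only with the price, the volatility of volatility has the same minimax rates. If volatility may also jump alone, no estimator of it improves on the exponent $(2-r)/8$.
\end{enumerate}
At $r=3/2$, for instance, the two exponents in the third statement are $1/10$ and $1/16$. All results also hold without noise, with the exponents doubled.

The gain arises because the price is resolved much more finely than its volatility. A price jump can therefore date a volatility jump that is far too small to be seen. For $r>4/3$, every window on which volatility is estimated contains many relevant price jumps, so we cannot treat them one at a time. We instead relate the random fluctuations in their number to the variability of estimated volatility. The resulting statistic is a cross-bispectrum in the sense of \citet{b65}.

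Volatility of volatility has been studied by \citet{v15} and, under noise, by \citet{llz22}. A jump-free lower bound is due to \citet{h02}. Recently \citet{liu26} found the minimax rates for volatility of volatility and continuous leverage under infinite-variation price jumps. In that work volatility is continuous and there is no noise, so cojumps do not arise.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:inf} constructs the estimators and states their properties, and Section~\ref{sec:low} gives the lower bounds. Section~\ref{sec:con} lists what remains open. All proofs are in the Appendix.

\section{Statistical model and assumptions}\label{sec:model}

A filtered space $(\Omega,\mathcal F,(\mathcal F_t),\P)$ carries a Brownian motion $W$ of fixed dimension $d\ge2$ and a Poisson measure $\mu$ with intensity $dt\otimes\lambda(dz)$. Write $\tilde\mu$ for the compensated measure. On $[0,1]$, the log price $X$ and the pair $Z=(\sigma^2,\alpha)$ of squared volatility and jump scale satisfy
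\begin{align}
X_t&=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW^{(1)}_s+\int_0^t\alpha_{s-}\,dL_s,\qquad L_t=\int_0^t\!\!\int x(z)\,\tilde\mu(ds,dz),\\
Z_t&=Z_0+\int_0^t\tilde b_s\,ds+\int_0^tA_s\,dW_s+\int_0^t\!\!\int\kappa(s,z)\,\tilde\mu(ds,dz).\label{Z}
\end{align}
Here $A$ is adapted and c\`adl\`ag with first row $A^{(1)}$, and $\kappa$ is predictable. Continuous leverage is allowed. Fix $K>1$ and $r\in[1,2)$.

\begin{assump}\label{a1}
$Z$ and $Z_-+\kappa$ take values in $\mathcal K=[1/K,K]^2$, and $b,\tilde b,A$ are bounded by $K$. For $s\le t$,
\[
\E\Big[|A_t-A_s|^2+\int|\kappa(t,z)-\kappa(s,z)|^2\lambda(dz)\,\Big|\,\mathcal F_s\Big]\le K(t-s).
\]
\end{assump}

\begin{assump}\label{a2}
There is a function $0<\gamma\le1$ with $\int\gamma^r\,d\lambda\le K$ such that $|\kappa(t,z)|\le K\gamma(z)$ and $|x(z)|\in\{0,\gamma(z)\}$.
\end{assump}

Activities below one are included in the case $r=1$. The L\'evy measure of $L$ need not be symmetric or resemble a stable one. Where $x(z)=0$, volatility jumps alone. At a price jump we have $|\Delta Z_t|\le K^2|\Delta X_t|$, and the sign and size of $\Delta Z_t$ may be random and state dependent.

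\begin{assump}\label{a3}
We observe $Y_i=X_{i/n}+\epsilon_i$, $0\le i\le n$. The $\epsilon_i$ are i.i.d., independent of $\mathcal F$ and centered, with variance $\eta^2$ and $\E\exp(\epsilon_i^2/K)\le2$.
\end{assump}

We set $N=\sqrt n$. For the problem without noise, where $\eta=0$ is known, we set $N=n$. To avoid rounding, we consider sample sizes with $N=k^2$ and $k$ a multiple of four. Let $\mathcal P_r$ be the class of models satisfying Assumptions~\ref{a1}--\ref{a3}. Let $\mathcal P_r^{co}$ be the subclass in which $\sigma^2$ jumps only when $X$ does.

Our targets are
\[
Q_X=\sum_{t\le1}(\Delta X_t)^2,\qquad D=\sum_{t\le1}\Delta X_t\Delta\sigma_t^2,\qquad Q_\sigma=\sum_{t\le1}(\Delta\sigma_t^2)^2\1_{\{\Delta X_t\ne0\}},
\]
and
\[
R=\frac{D}{\sqrt{Q_XQ_\sigma}}\quad\text{on }\{Q_\sigma>0\},\qquad \VoV=\int_0^1|A_t^{(1)}|^2\,dt .
\]
Thus $D$ is the DLE, and $R$ is the correlation of \citet{bnw19} with no lower limit on the jump size.

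\begin{remark}
Some link between the two jump sizes is needed for uniform results. For fixed $n$, a volatility jump of given size with a sufficiently small price jump cannot be distinguished from the same volatility jump with no price jump. Only the first contributes to $Q_\sigma$.
\end{remark}

\section{Inference on the cojump correlation}\label{sec:inf}

Divide $[0,1]$ into $N$ bins of length $h=1/N$. A \emph{window} consists of $k$ consecutive bins. Put
\[
\delta=N^{-1/4},\qquad u=N^{-1/(4-r)},\qquad\rho=N^{-(2-r)/(4-r)},\qquad\ell=\log n .
\]
Spot volatility is estimated with precision $\delta$, and $u\ll\delta$ is the smallest price jump that we use. Let $\Phi$ be smooth, even and nondecreasing in $|x|$, with $\Phi(x)=0$ for $|x|\le1$ and $\Phi(x)=1$ for $|x|\ge2$. Define the truncated square $\psi_w(x)=x^2(1-\Phi(x/w))$.

\subsection{Price-jump estimation}

With noise, bin $i$ holds the observations $Y_{(i-1)N+1},\dots,Y_{iN}$. Let $\hat x_i$ be the mean of the last $\lceil\ell^2/u^2\rceil$ of them minus the mean of the first $\lceil\ell^2/u^2\rceil$. This is a difference of local averages as in \citet{lm12}. Because the averages occupy a vanishing fraction of the bin, almost every jump enters with full weight and its time need not be located. Without noise, $\hat x_i$ is the return over bin $i$. Jumps above a level $v$ are marked by
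\[
\Phi_i^v=\Phi(\hat x_i/v),
\]
a smooth form of the thresholding of \citet{m09}.

\subsection{Spot volatility estimation}

We use the first spectral statistic of \citet{r11},
\[
S_i=\sqrt{2/h}\,\sum_{l=1}^{N}\sin\big(\pi(l-1)/N\big)\big(Y_{(i-1)N+l}-Y_{(i-1)N+l-1}\big),
\]
and $S_i=\hat x_i/\sqrt h$ without noise. Set $\zeta_i=\psi_\ell(S_i)$. The volatility jump in bin $i\in\mathcal I=\{k+1,\dots,N-k\}$ is estimated by
\[
U_i=\frac1k\sum_{j=1}^k(\zeta_{i+j}-\zeta_{i-j}),
\]
and $U_i=0$ for $i\notin\mathcal I$. The noise variance cancels in this difference.

\subsection{Cojump correlation}

Let $a$ be the number of the form $2^ju$ in $[\delta^{3/4},2\delta^{3/4})$. At price jumps above $a$ we square $U_i$, as \citet{bnw19} do. Smaller jumps are grouped into the levels $v\in\mathcal V=\{u,2u,\dots,a/2\}$. With $s_j=(j-1/2)/k$, define for the windows $q=0,\dots,k-1$
\[
V_q=-\frac{2\pi}{k}\sum_{j=1}^k\cos(2\pi s_j)\,\zeta_{qk+j},\qquad
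T_q^v=-4\sum_{j=1}^k\cos(4\pi s_j)\big(\Phi_{qk+j}^v-\Phi_{qk+j}^{2v}\big).
\]
These are a first Fourier coefficient of the volatility estimates and a second Fourier coefficient of the jump counts. Our estimators are
\begin{gather}
\widehat Q_X=\sum_i\Phi_i^u\hat x_i^2,\qquad\widehat D=\sum_i\Phi_i^u\hat x_iU_i,\notag\\
\widehat Q_\sigma=\sum_i\Phi_i^aU_i^2+\sum_{v\in\mathcal V}\sum_{q=0}^{k-1}\psi_{w(v)}(V_q)\,T_q^v,\qquad w(v)=\ell^3(v\vee\delta).\label{Qhat}
\end{gather}
Let $\widehat R$ be $\widehat D/(\widehat Q_X\widehat Q_\sigma)^{1/2}$ clipped to $[-1,1]$, and $\widehat R=0$ if $\widehat Q_X\widehat Q_\sigma\le0$.

The idea behind \eqref{Qhat} is as follows. A cojump at relative position $s$ in a window adds $\Delta\sigma^2\sin(2\pi s)$ to $V_q$ and $-4\cos(4\pi s)$ to $\sum_vT_q^v$. Since $-4\int_0^1\cos(4\pi s)\sin^2(2\pi s)\,ds=1$, it contributes $(\Delta\sigma^2)^2$ on average. The much larger estimation error in $V_q^2$ is multiplied by a nearly centered count and averages out.

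\begin{prop}\label{p:up}
For $r\in[1,2)$, there is a constant $C$ such that, for large $n$,
\[
\sup_{\mathcal P_r}\E\big[|\widehat Q_X-Q_X|+|\widehat D-D|+|\widehat Q_\sigma-Q_\sigma|\big]\le C\big(N^{-1/4}+(\log n)^7N^{-(2-r)/(4-r)}\big).
\]
For each $c>0$, the same bound holds for $\E\big[|\widehat R-R|\1_{\{Q_X\wedge Q_\sigma\ge c\}}\big]$, with $C$ depending on $c$.
\end{prop}

The first term dominates if $r<4/3$, and then we can identify the limit law. Put
\[
\Lambda_t=2(\sigma_t^2+\pi^2\eta^2)^2+\tfrac13|A_t^{(1)}|^2 .
\]
For each price-jump time $t$, let $\Xi_t$ be $N(0,\Lambda_t+\Lambda_{t-})$ given $\mathcal F$, conditionally independent over $t$.

\begin{prop}\label{p:clt}
Under Assumptions~\ref{a1}--\ref{a3} with $r<4/3$, we have, stably in law with respect to $\mathcal F$,
\[
N^{1/4}\big(\widehat Q_X-Q_X,\ \widehat D-D,\ \widehat Q_\sigma-Q_\sigma\big)\longrightarrow\sum_{t:\Delta X_t\ne0}\big(0,\ \Delta X_t,\ 2\Delta\sigma_t^2\big)\,\Xi_t .
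\]
\end{prop}

The variance can be read off from the statistics $U$ at nearby times. With $J=\lfloor\ell\rfloor$, set
\[
\widehat\Lambda_i=\frac{k}{2J}\sum_{0<|q|\le J}U_{i+3qk}^2,\qquad
\widehat{\mathrm{AVAR}}=\frac1{\widehat Q_X\widehat Q_\sigma}\sum_i\Phi_i^a\Big(\hat x_i-\frac{\widehat D}{\widehat Q_\sigma}U_i\Big)^2\widehat\Lambda_i .
\]

\begin{cor}\label{c:clt}
Under the conditions of Proposition~\ref{p:clt}, stably in restriction to $\{Q_\sigma>0,\,|R|<1\}$,
\[
N^{1/4}(\widehat R-R)\big/\widehat{\mathrm{AVAR}}^{1/2}\longrightarrow N(0,1).
\]
\end{cor}

\subsection{Volatility of volatility}

Following the bias correction of \citet{v15}, we estimate the total quadratic variation of $\sigma^2$ by
\[
\widehat C=\frac3{2k}\sum_iU_i^2-\frac3{2N}\sum_{i=2}^N(\zeta_i-\zeta_{i-1})^2 .
\]

\begin{prop}\label{p:vov}
For $r\in[1,2)$, the risk $\sup_{\mathcal P_r^{co}}\E|\widehat C-\widehat Q_\sigma-\VoV|$ obeys the bound of Proposition~\ref{p:up}.
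\end{prop}

\section{Lower bounds}\label{sec:low}

In this section the noise is $N(0,\eta^2)$ with fixed $\eta>0$ and $N=\sqrt n$, or it is absent and $N=n$. The constant $K$ is sufficiently large. Infima run over all estimators.

\begin{prop}\label{p:low}
Let $r\in[1,2)$ and let $T$ be $Q_\sigma$, $R$ or $\VoV$. For some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat T}\ \sup_{\mathcal P_r^{co}}\ \P\Big(|\widehat T-T|\ge c\Big(N^{-1/4}\vee\frac{N^{-(2-r)/(4-r)}}{\log n}\Big),\ Q_X\wedge Q_\sigma\ge\tfrac1{64}\Big)>0 .
\]
\end{prop}

This matches Propositions~\ref{p:up} and~\ref{p:vov}, up to constants for $r<4/3$ and up to logarithms otherwise. The next result shows that the information in the price jumps is indispensable.

\begin{prop}\label{p:blind}
Let $r\in[1,2)$ and let $T$ be $\VoV$ or $\sum_{t\le1}(\Delta\sigma_t^2)^2$. For every $\iota>0$, there is $c>0$ with
\[
\liminf_{n\to\infty}\ \inf_{\widehat T}\ \sup_{\mathcal P_r}\ \P\big(|\widehat T-T|\ge cN^{-(2-r)/4-\iota}\big)>0 .
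\]
\end{prop}

Hence, over $\mathcal P_r$ with $r>1$, the sum of all squared volatility jumps is polynomially harder to estimate than its part $Q_\sigma$.

\begin{remark}
List the volatility cojumps by decreasing size of the price jump. Their squares beyond rank $j$ sum to $O(j^{-2s})$ with $s=1/r-1/2$. The value $r=4/3$ corresponds to $s=1/4$, the critical smoothness for quadratic functionals in \citet{br88} and \citet{dn90}. This analogy predicts the exponent but does not prove it. For $r>4/3$, the $u^{-r}$ relevant jumps far outnumber the $k$ windows, and there is no separate measurement of precision $\delta$ for each.
\end{remark}

\section{Conclusion}\label{sec:con}

Under Assumptions~\ref{a1}--\ref{a3}, the cojump correlation can be estimated without a lower limit on the jump size. Small jumps do not affect the rate for $r<4/3$, and beyond that point we have found the optimal exponent. Several questions remain. A logarithmic gap separates our bounds for $r\ge4/3$. The threshold $u$ requires an upper bound on the activity, and we have not treated dependent noise or irregular sampling. The tuning constants were chosen for the proofs, and we have not examined their performance in finite samples.

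\appendix
\section{Proofs}

\subsection{Preliminaries}

Throughout, $n$ is large and constants in $\lesssim$ and $O(\cdot)$ are uniform over $\mathcal P_r$. Let $t_i=ih$. Write $\E_i$ and $\P_i$ for conditioning on $\mathcal G_i$, which is generated by $\mathcal F_{t_i}$ and the noise up to $t_i$. An event is \emph{negligible} if its conditional probability is $O(N^{-q})$ for every $q$. All variables below have conditional moments of at most polynomial growth in $N$, so negligible events may be dropped. Put $\theta=\ell^2\rho$ and $p_v=hv^{-r}$. We constantly use
\begin{equation}\label{rel}
h=\delta^4,\quad kh=\frac1k=\delta^2\le u\le\delta,\quad\rho=u^{2-r}=\delta^2u^{-r/2}=\frac h{u^2},\quad p_v\le\rho^2\ \ (v\ge u).
\end{equation}

With integrals taken over bin $i$, we have
\[
\hat x_i=\int g\,dX+e_i,\qquad S_i=\int\tilde g\,dX+\tilde e_i .
\]
The weights are deterministic and have the same shape in every bin. We have $0\le g\le1$, and $g=1$ outside a set of length $O(\theta h)$. Moreover $|\tilde g|\le\sqrt{2/h}$ and $\int\tilde g^2=1$. The pairs $(e_i,\tilde e_i)$ are i.i.d.\ and centered, with sub-Gaussian scales $O(u/\ell)$ and $O(1)$. By Lindeberg's theorem, $\tilde e_i$ converges to $N(0,\pi^2\eta^2)$ with all moments.

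Let $\bar W_i,\bar L_i$ be the integrals of $g$ against $W^{(1)},L$, and let $\tilde W_i,\tilde L_i$ be those of $\tilde g$. For $\mathsf z=(\mathsf z_1,\mathsf z_2)\in\mathcal K$, put
\[
x_i(\mathsf z)=\sqrt{\mathsf z_1}\,\bar W_i+\mathsf z_2\bar L_i+e_i,\qquad S_i^c(\mathsf z)=\sqrt{\mathsf z_1}\,\tilde W_i+\tilde e_i,\qquad S_i(\mathsf z)=S_i^c(\mathsf z)+\mathsf z_2\tilde L_i .
\]
It\^o's isometry gives
\begin{equation}\label{bin}
\E_{i-1}|\hat x_i-x_i(Z_{t_{i-1}})|^2\lesssim h^2,\qquad\E_{i-1}|S_i-S_i(Z_{t_{i-1}})|^2\lesssim h .
\end{equation}
For predictable $|\xi|\le\gamma$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{bdg}
\E\Big[\Big|\int_s^t\!\!\int\xi\,d\tilde\mu\Big|^r\,\Big|\,\mathcal F_s\Big]\lesssim t-s .
\end{equation}

\paragraph{Freezing.}
Let $G$ have bounded first and second derivatives on $\mathcal K$. By It\^o's formula, $G(Z)$ has the form \eqref{Z} with bounded drift and coefficients $A^G=\nabla G(Z)A$ and $\kappa^G=G(Z_-+\kappa)-G(Z_-)$. Up to constants, these obey the same bounds and the same continuity condition as $A$ and $\kappa$.

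Fix $i_0$ and consider $i_0<i\le i_0+k+1$. Let $\Delta_iG$ be the increment of $G(Z)$ over bin $i$. Let $(\Delta_iG)^\circ$ be the version without drift and with $A^G,\kappa^G$ frozen at $t_{i_0}$. For bounded deterministic weights $c_i$, the isometry gives
\begin{equation}\label{frz}
\E_{i_0}|\Delta_iG-(\Delta_iG)^\circ|^2\lesssim h\delta^2,\qquad\E_{i_0}\Big|\sum_ic_i\big(\Delta_iG-(\Delta_iG)^\circ\big)\Big|^2\lesssim\delta^4 .
\end{equation}
On a function of $\hat x_i$ or $S_i$, a circle means that these are replaced by $x_i(Z_{t_{i_0}})$ and $S_i(Z_{t_{i_0}})$. Given $\mathcal G_{i_0}$, the frozen variables are jointly i.i.d.\ over the bins.

Define
\[
H(\mathsf z)=\E\psi_\ell(S_i(\mathsf z)),\qquad y_i=\Delta_iH,\qquad\nu_i=\zeta_i-\E_{i-1}\zeta_i,\qquad\nu_i^\circ=\zeta_i^\circ-H(Z_{t_{i_0}}).
\]

\begin{lem}\label{l:H}
The first and second derivatives of $H(\mathsf z)-\mathsf z_1$ are $O(\theta)$, and $\|\psi_\ell(S_i(\mathsf z))-S_i^c(\mathsf z)^2\|_2\lesssim\ell^2\sqrt\rho$. Furthermore,
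\[
\zeta_i=H(Z_{t_{i-1}})+\nu_i+O(\delta^2),\qquad\E_{i-1}\nu_i^2\lesssim1,\qquad\E_{i_0}|\nu_i-\nu_i^\circ|^2\lesssim\ell^4\delta^2 .
\]
\end{lem}

\begin{proof}
Let $E=\{|\tilde L_i|\le\ell/(2K)\}$, which is independent of $(\tilde W_i,\tilde e_i)$. By \eqref{bdg}, $\E|\tilde L_i|^r\lesssim h^{1-r/2}\le\rho$. Hence $\ell^2\P(E^c)+\E[\tilde L_i^2\1_E]\lesssim\ell\rho$. On $E$, truncation acts only on a negligible event, and
\[
\E[S_i(\mathsf z)^2\1_E]=(\mathsf z_1+\E\tilde e_i^2)\P(E)+\mathsf z_2^2\,\E[\tilde L_i^2\1_E].
\]
When $S_i(\mathsf z)$ lies in the support of $\psi_\ell$, we have $|\tilde L_i|\lesssim\ell+|\tilde W_i|+|\tilde e_i|$. So $\psi_\ell(S_i(\mathsf z))$ and its first two derivatives in $\mathsf z$ are $O((\ell+|\tilde W_i|+|\tilde e_i|)^2)$, and $E^c$ contributes $O(\ell\rho)$ to $H$ and its derivatives. This proves the first claim. The same split, with $S_i(\mathsf z)^2-S_i^c(\mathsf z)^2=2\mathsf z_2S_i^c(\mathsf z)\tilde L_i+\mathsf z_2^2\tilde L_i^2$ on $E$, proves the second.

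Next, $|\psi_\ell(s)-\psi_\ell(s')|\lesssim\min(\ell,|s|+|s'|)\,|s-s'|$, and $S_i$ and $S_i(\mathsf z)$ have bounded conditional second moments. By \eqref{bin}, $\zeta_i-\psi_\ell(S_i(Z_{t_{i-1}}))$ is therefore conditionally $O(\delta^2)$ in $L^1$ and $O(\ell\delta^2)$ in $L^2$. This gives the expansion of $\zeta_i$ and the variance bound. The last claim follows because $\mathsf z\mapsto\psi_\ell(S_i(\mathsf z))$ is $O(\ell^2)$-Lipschitz into $L^2$.
\end{proof}

\begin{lem}\label{l:m}
Let $u\le v\le1$, and let $\varphi$ be $\Phi$ or $\Phi-\Phi(\cdot/2)$. Put $m_i=\varphi(\hat x_i/v)$ and $m_i(\mathsf z)=\varphi(x_i(\mathsf z)/v)$. Then $\P_{i-1}(|\hat x_i|\ge v)+\P(|x_i(\mathsf z)|\ge v)\lesssim p_v$. The first two derivatives of $m_i(\mathsf z)$ have first and second absolute moments $O(p_v)$. Finally,
\[
\E_{i-1}|m_i-m_i(Z_{t_{i-1}})|\lesssim h\sqrt{p_v}/v,\qquad\E_{i_0}|m_i-m_i^\circ|^2\lesssim\delta^2p_v .
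\]
\end{lem}

\begin{proof}
Outside a negligible event, the drift, the Brownian part and the noise are below any fixed multiple of $u$. The first claim then follows from \eqref{bdg} and Markov's inequality. Outside the same event, the derivatives vanish unless $|\bar L_i|\asymp v$, in which case they are bounded. The $L^1$ bound follows from \eqref{bin} and the Cauchy--Schwarz inequality, since the difference vanishes unless one of the two arguments exceeds $v$ in modulus. The last expectation is $O(h^2/v^2+\delta^2p_v)$, and $h^2/v^2\le\delta^2p_v$ because $v^{2-r}\ge\rho\ge\delta^2$.
\end{proof}

The next lemma deals with the estimators that we could use if the $y_i$ were observed. Put $\chi_i=(\hat x_i,y_i)$ and $m_i^v=\Phi_i^v-\Phi_i^{2v}$.

\begin{lem}\label{l:o}
Let $u\le v\le1$. Let $\mathcal J_i^v$ be the sum of $(\Delta X,\Delta H(Z))^{\otimes2}$ over the points of $\mu$ in bin $i$ with $|x(z)|>v$. Then
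\begin{equation}\label{or}
\E_{i-1}\big|\Phi_i^v\chi_i^{\otimes2}-\mathcal J_i^v\big|\lesssim h(v^{2-r}+\theta),\qquad
\E_{i-1}\big[m_i^vy_i^2\1_{\{|y_i|>\ell^3v/4\}}\big]\lesssim h\theta .
\end{equation}
Consequently, for $u\le v'\le v$,
\begin{equation}\label{mom}
\E_{i-1}[\Phi_i^v|\chi_i|^2]\lesssim h,\qquad\E_{i-1}[(\Phi_i^{v'}-\Phi_i^v)|\chi_i|^2]\lesssim h(v^{2-r}+\theta).
\end{equation}
The same bounds hold for the frozen variables.
\end{lem}

\begin{proof}
Call a point large if $\gamma(z)>v$, and let $\Gamma$ be the sum of $\gamma$ over the large points in the bin. Let $E$ be the event that there are at least two of them, or one at a time where $g\ne1$. The Poisson moment formulas give
\[
\E\Gamma\lesssim hv^{1-r},\qquad\E\Gamma^2\lesssim h,\qquad\E[\Gamma^2\1_E]\lesssim hp_v+(hv^{1-r})^2+h\theta\lesssim h\theta .
\]
Write $\chi_i=\sum_{\rm large}(g\Delta X,\Delta H(Z))+M+M'$, where $M$ is the compensated sum over the other points. The term $M'$ holds the drift, the Brownian part, the noise and a compensator of order $vp_v$. Outside a negligible event, $|M'|\le v/2$ and, by Bernstein's inequality, $|M|\le\ell^2v$. Adding the large points to the initial $\sigma$-field leaves the remaining points Poisson \citep[Section~2.1]{jp12}. Hence, even conditionally on the large points, $|M|^2$ has mean $O(hv^{2-r})=O(v^2p_v)$.

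Up to a constant, the difference in \eqref{or} is bounded as follows.
\begin{itemize}
\item If there is no large point, by $|M|^2$. Indeed, $\Phi_i^v\ne0$ forces $|M|\ge v/2$.
\item On $E$, by $\Gamma^2+|M|^2$.
\item Off $E$, with one large point and $x(z)=0$, by $\Gamma^2|M|^2/v^2+|M|^2$. Again $\Phi_i^v\neq0$ forces $|M|\ge v/2$.
\item Off $E$, with one large point and $x(z)\ne0$, by $\Gamma(v+|M|)+|M|^2$. Here $|\Delta X|\ge\Gamma/K$, so $\Phi_i^v<1$ forces $\Gamma\lesssim v+|M|$.
\end{itemize}
Taking expectations proves the first bound.

If $|y_i|>\ell^3v/4$, then $\Gamma\gtrsim|y_i|$. If also $m_i^v\ne0$, then $v\le|\hat x_i|\le4v$, which excludes the fourth case. The second and third cases contribute $O(h\theta+hp_v)$, which proves the second bound. Taking traces in the first bound gives \eqref{mom}. We used only size bounds on the coefficients, and these survive freezing.
\end{proof}

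Put $\bar y_i=y_i-\E_{i-1}y_i=y_i+O(h)$. Lemma~\ref{l:H} and summation by parts give, for $i\in\mathcal I$,
\begin{equation}\label{U}
U_i=y_i+\mathcal E_i^-+\mathcal E_i^++O(\delta^2),\qquad\mathcal E_i^\pm=\sum_{j=1}^k\Big(\big(1-\tfrac jk\big)\bar y_{i\pm j}\pm\frac{\nu_{i\pm j}}k\Big).
\end{equation}
Both $\bar y_l$ and $\nu_l/k$ are martingale differences with conditional variance $O(h)$. Thus $\E_{i-k-1}(\mathcal E_i^-)^2\lesssim\delta^2$ and $\E_i(\mathcal E_i^+)^2\lesssim\delta^2$. Since $\mathcal E_i^-$ is $\mathcal G_{i-1}$-measurable, successive conditioning yields
\begin{equation}\label{sq}
\E_{i-k-1}\big[\Phi_i^a(U_i-y_i)^2\big]\lesssim h\delta^2a^{-r}.
\end{equation}

\begin{lem}\label{l:lin}
Let $u\le v'\le v\le1$. Let $\xi_i$ be a fixed component of $\Phi_i^v\chi_i$ or of $(\Phi_i^{v'}-\Phi_i^v)\chi_i$, and suppose that $\E_{i-1}\xi_i^2\le s^2h$. Then
\[
\E\Big|\sum_{i\in\mathcal I}\xi_i(U_i-y_i)\Big|\lesssim s\delta+\rho .
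\]
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality, $\E_{i-1}|\xi_i|\lesssim\sqrt{hp_u}=hu^{-r/2}$. So the $O(\delta^2)$ term in \eqref{U} contributes $O(\rho)$. Decompose $\xi_i=\xi_i'+\xi_i''+\xi_i'''$ with $\xi_i'=\xi_i-\E_{i-1}\xi_i$ and $\xi_i'''=\E_{i-k-1}\xi_i$.

The sum $\sum_i\xi_i'\mathcal E_i^-$ is a martingale with variance $O(s^2\delta^2)$. Each of $\sum_i\xi_i'\mathcal E_i^+$ and $\sum_i\xi_i'''(\mathcal E_i^-+\mathcal E_i^+)$ can be rearranged as $\sum_l(c_l\bar y_l+c_l'\nu_l/k)$ with $\mathcal G_{l-1}$-measurable coefficients. Their $L^2$ norms are $O(s\sqrt{kh})=O(s\delta)$ in the first case and $O(khu^{-r/2})=O(\rho)$ in the second. The two sums have the same orders.

For $\xi_i''$, freeze at $i_0=i-k-1$. We have
\begin{align*}
|\Phi_i^v\hat x_i-(\Phi_i^v\hat x_i)^\circ|&\lesssim|\hat x_i-\hat x_i^\circ|\1_{\{|\hat x_i|\vee|\hat x_i^\circ|\ge v\}},\\
|\Phi_i^vy_i-(\Phi_i^v)^\circ y_i^\circ|&\le|\Phi_i^v-(\Phi_i^v)^\circ||y_i|+(\Phi_i^v)^\circ|y_i-y_i^\circ| .
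\end{align*}
Also $\E|\hat x_i-\hat x_i^\circ|^2\lesssim h\delta^2$. The conditional Cauchy--Schwarz inequality, \eqref{frz} and Lemma~\ref{l:m} give $\|\E_{i-1}(\xi_i-\xi_i^\circ)\|_2\lesssim\delta\sqrt{hp_u}$. Since $\E_{i-1}\xi_i^\circ$ is $\mathcal G_{i_0}$-measurable, it follows that $\|\xi_i''\|_2\lesssim\delta hu^{-r/2}$. This part contributes $O(\delta^2u^{-r/2})=O(\rho)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:up}}

The following lemma is the central step.

\begin{lem}\label{l:lev}
For $v\in\mathcal V$ and $w=w(v)$,
\[
\E\Big|\sum_{q=0}^{k-1}\psi_w(V_q)T_q^v-\sum_{i=1}^Nm_i^vy_i^2\Big|\lesssim w^2v^{-r/2}+\ell^4\rho .
\]
\end{lem}

\begin{proof}
Write $p=p_v$, $m_i=m_i^v$ and $\varsigma=\sqrt{kp}=\delta v^{-r/2}$. Then $\delta\varsigma\le\rho\le1$. An error of order $w^2\delta\varsigma$ in each of the $k$ windows adds up to $w^2v^{-r/2}$. Note that $|\psi_w^{(j)}|\lesssim w^{2-j}$.

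Freeze each window at its start. Within one window, number the bins $1,\dots,k$, and write $\E_0$ and $Z_0$ for the initial conditional expectation and state. Put
\[
f_j=-\frac{2\pi}k\cos2\pi s_j,\quad F_j=\sin2\pi s_j,\quad\beta_j=-4\cos4\pi s_j,\quad B_j=\frac k\pi\sin4\pi s_j .
\]
Then $\sum_jf_j=\sum_j\beta_j=0$ and $\sum_j\beta_jF_j^2=k$. Moreover, $\sum_{l>j}f_l=F_j+O(1/k)$ and $\sum_{l>j}\beta_l=B_j+O(1)$.

\emph{Step 1: Reduction to i.i.d.\ bins.}
Summation by parts, Lemma~\ref{l:H} and \eqref{frz} give
\[
\|V-V^\circ\|_2\lesssim\ell^2\delta^2,\qquad V^\circ=\sum_j\omega_j,\quad\omega_j=F_jy_j^\circ+f_j\nu_j^\circ .
\]
The $\omega_j$ are conditionally independent and centered, with $\E_0\omega_j^2\lesssim h$ and $|f_j\nu_j^\circ|\lesssim\ell^2\sqrt h$.

In $T=\sum_j\beta_jm_j$, replacing $m_j$ by $m_j(Z_{t_{j-1}})$ costs $O(kh\sqrt p/v)=O(\delta\varsigma)$ in $L^1$, because $v\ge\delta^2$. Let $\bar m(\mathsf z)=\E m_j(\mathsf z)$. By Lemma~\ref{l:m}, the variables
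\[
m_j(Z_{t_{j-1}})-m_j^\circ-\big(\bar m(Z_{t_{j-1}})-\bar m(Z_0)\big)
\]
are martingale differences with variance $O(p\delta^2)$. They also contribute $O(\delta\varsigma)$. We sum the terms in $\bar m$ by parts and apply \eqref{frz} to $G=\bar m/p$, at a cost $O(kp\delta^2)=O(\delta\varsigma)$. With $\xi_j=(\Delta_j\bar m)^\circ$, this shows
\[
\|T-T^\circ-T'\|_1\lesssim\delta\varsigma,\qquad T^\circ=\sum_j\beta_j\big(m_j^\circ-\bar m(Z_0)\big),\quad T'=\sum_jB_j\xi_j .
\]
Here $\E_0\xi_j^2\lesssim p^2h$, and $\|T^\circ\|_2+\|T'\|_2\lesssim\varsigma+\delta\varsigma^2\lesssim\varsigma$.

It follows that $\psi_w(V)T$ differs from $\psi_w(V^\circ)(T^\circ+T')$ by $O(w^2\delta\varsigma)$ in $L^1$. Centered at their conditional means, the latter variables are martingale differences over the windows. Their sum has $L^2$ norm $O(\sqrt k\,w^2\varsigma)=O(w^2v^{-r/2})$. It remains to compute the means.

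\emph{Step 2: Changes in the jump intensity.}
We use two involutions of the indices, defined by $s_{j'}\equiv s_j+1/2$ and $s_{j^*}\equiv1/2-s_j$ modulo one. Neither has a fixed point. The first maps $(F,f)$ to $(-F,-f)$. Hence the sum of the $\omega_l$ over any index set closed under $l\mapsto l'$ has a symmetric conditional law. The second maps $(F,f,B)$ to $(F,-f,-B)$, so
\[
\E_0[\psi_w(V^\circ)T']=\tfrac12\sum_jB_j\,\E_0\big[\psi_w(V^\circ)(\xi_j-\xi_{j^*})\big].
\]
Fix $j$ and put $V^*=V^\circ-f_j(\nu_j^\circ-\nu_{j^*}^\circ)$. Exchanging bins $j$ and $j^*$ leaves $V^*$ unchanged, so $\E_0[\psi_w(V^*)(\xi_j-\xi_{j^*})]=0$. Let $V^\dagger$ be $V^\circ$ without the terms $j,j^*,j',(j^*)'$. Then
\[
\psi_w(V^\circ)-\psi_w(V^*)=f_j(\nu_j^\circ-\nu_{j^*}^\circ)\Big(\psi_w'(V^\dagger)+O\big(|V^\circ-V^\dagger|+|V^*-V^\dagger|\big)\Big).
\]
Conditionally, $\psi_w'(V^\dagger)$ is independent of bins $j$ and $j^*$, and it has mean zero by symmetry. The $O$-term has $L^2$ norm $O(\sqrt h)$. Each expectation in the sum is therefore $O(\ell^2ph/k)$. Altogether,
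\[
|\E_0[\psi_w(V^\circ)T']|\lesssim\ell^2kph=\ell^2\delta^4\varsigma^2\le w^2\delta\varsigma .
\]

\emph{Step 3: The main term.}
Let $\phi_j(y)=\E_0\psi_w(V^\circ-\omega_j+y)$. The variable $V^\circ-\omega_j-\omega_{j'}$ is symmetric, and $\omega_{j'}$ is centered and independent of it. A Taylor expansion of $\psi_w'$ thus gives $|\phi_j'(0)|\lesssim h/w$.

Put $\bar v=v\vee\delta$. If the window contains no point with $\gamma>\bar v$, then $|V^\circ-\omega_j|\lesssim\ell^2\bar v$ outside a negligible event. This follows from Bernstein's inequality: the compensator of those points is $O(\delta^2\bar v^{1-r})=O(\delta)$, and the remaining martingale terms have variance $O(\delta^2)$ and jumps $O(\bar v)$. Hence $\P_0(|V^\circ-\omega_j|>w/2)\lesssim\delta^2\bar v^{-r}$. Since $\psi_w''$ is bounded and equals $2$ on $[-w,w]$,
\[
\phi_j(y)-\phi_j(0)=\phi_j'(0)y+y^2+O\big(y^2\delta^2\bar v^{-r}+y^2\1_{\{|y|>w/2\}}\big).
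\]
By independence,
\[
\E_0\big[(m_j^\circ-\bar m(Z_0))\psi_w(V^\circ)\big]=\E_0\big[m_j^\circ(\phi_j(\omega_j)-\phi_j(0))\big]+O(ph).
\]
We insert the expansion and use $\sqrt p\le\rho$.
\begin{itemize}
\item The linear term is $O(h\sqrt{ph}/w)=O(h\rho)$.
\item The quadratic term is $F_j^2\E_0[m_1^\circ(y_1^\circ)^2]+O(\ell^2h\sqrt p+\ell^4hp)$.
\item The first remainder is $O(\ell^4h\rho)$. This follows from \eqref{mom} and $\delta^2\bar v^{-r}v^{2-r}\le\delta^2\bar v^{2-2r}\le\delta^{4-2r}\le\rho$.
\item The second remainder is $O(h\theta)$ by \eqref{or}, since $|\omega_j|>w/2$ implies $|y_j^\circ|\ge|\omega_j|/2>\ell^3v/4$.
\end{itemize}
Summing with the weights $\beta_j$ gives
\[
\E_0[\psi_w(V^\circ)T^\circ]=k\,\E_0[m_1^\circ(y_1^\circ)^2]+O(\ell^4\rho/k).
\]

\emph{Step 4: Return to the realized sum.}
Let $w_0=\ell^3v\le w$. By \eqref{or}, replacing the square by $\psi_{w_0}$ in $m_iy_i^2$ or in its frozen version costs $O(h\theta)$ per bin. By Lemma~\ref{l:m} and \eqref{frz},
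\[
\E|m_i\psi_{w_0}(y_i)-m_i^\circ\psi_{w_0}(y_i^\circ)|\lesssim w_0\|m_i-m_i^\circ\|_2\|y_i\|_2+w_0\sqrt p\,\|y_i-y_i^\circ\|_2\lesssim w_0\delta\sqrt{ph}.
\]
Over all bins this is $O(w_0\delta v^{-r/2})$. Finally, the variables $m_i^\circ\psi_{w_0}(y_i^\circ)$, centered at their conditional means, are martingale differences. Their sum has $L^2$ norm $O(w_0^2\sqrt{Np})=O(w_0^2v^{-r/2})$. This proves the lemma.
\end{proof}

Sum the first bound of \eqref{or} over $i$, with $v=u$. Points with $\gamma\le u$ contribute $O(\rho)$ to the targets in $L^1$, and $|\Delta H(Z)-\Delta\sigma^2|\lesssim\theta\gamma$ by Lemma~\ref{l:H}. Therefore
\[
\E\Big|\sum_i\Phi_i^u\big(\hat x_i^2,\ \hat x_iy_i,\ y_i^2\big)-(Q_X,D,Q_\sigma)\Big|\lesssim\theta .
\]
By \eqref{mom}, the bins outside $\mathcal I$ contribute $O(\delta^2)$. Put
\[
\bar\rho=\rho+\delta^2a^{-r}+a^{2-r/2}\asymp\delta^{4(2-r)/(4-r)}+\delta^{2-3r/4}+\delta^{3(4-r)/8}.
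\]
There are $O(\ell)$ levels, each with $w(v)^2v^{-r/2}\lesssim\ell^6\bar\rho$, and $\Phi_i^u=\Phi_i^a+\sum_vm_i^v$. Lemma~\ref{l:lev} and \eqref{sq} now give
\begin{equation}\label{exp}
\big(\widehat Q_X-Q_X,\ \widehat D-D,\ \widehat Q_\sigma-Q_\sigma\big)=\sum_{i\in\mathcal I}\big(0,\ \Phi_i^u\hat x_i,\ 2\Phi_i^ay_i\big)(U_i-y_i)+O_{L^1}(\ell^7\bar\rho).
\end{equation}
By Lemma~\ref{l:lin}, the sum is $O(\delta+\rho)$ in $L^1$. For $r<4/3$, all three exponents in $\bar\rho$ exceed one, so $\ell^7\bar\rho=o(\delta)$. For $r\ge4/3$ the first exponent is the smallest, because
\[
\frac{3(4-r)}8-\Big(2-\frac{3r}4\Big)=\frac{3r-4}8,\qquad2-\frac{3r}4-\frac{4(2-r)}{4-r}=\frac{r(3r-4)}{4(4-r)} .
\]
This proves the first assertion. On $\{Q_X\wedge Q_\sigma\ge c\}$, the error of $\widehat R$ is at most a constant times the sum of the three errors. This follows from the mean value theorem if that sum is below $c/2$, and from $|\widehat R-R|\le2$ otherwise. \qed

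\subsection{Proof of Proposition \ref{p:clt} and Corollary \ref{c:clt}}

The remainder in \eqref{exp} is $o(\delta)$. Fix $v\in(0,1)$. By Lemma~\ref{l:lin} and \eqref{mom}, replacing $\Phi_i^u$ and $\Phi_i^a$ by $\Phi_i^v$ costs $O(\delta v^{1-r/2})+o(\delta)$ in $L^1$.

Let $\sigma_\pm$ and $A_\pm^{(1)}$ be the coefficients at $t_i$ for the plus sign and at $t_{i-k-1}$ for the minus sign. Define
\[
\Xi_i^\pm=\sum_{j=1}^k\Big(\delta^{-1}\big(1-\tfrac jk\big)A_\pm^{(1)}\Delta_{i\pm j}W\pm\delta\big((\sigma_\pm\tilde W_{i\pm j}+\tilde e_{i\pm j})^2-\sigma_\pm^2-\E\tilde e_1^2\big)\Big),
\]
where $\Delta_lW$ is the increment over bin $l$. Conditionally on the start of the respective window, $\mathcal E_i^\pm/\delta-\Xi_i^\pm$ has $L^1$ norm
\[
O\big(\ell^2\delta+\delta^{2/r-1}+\theta+\ell^2\sqrt\rho\big)=O(N^{-\iota})
\]
for some $\iota>0$. The four terms come from freezing, from dropping the jumps of $y^\circ$ by \eqref{bdg}, and from the first two claims of Lemma~\ref{l:H}. Since $\E_{i-1}\Phi_i^v\lesssim hv^{-r}$, successive conditioning gives, for fixed $v$,
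\begin{equation}\label{gau}
\E\sum_{i\in\mathcal I}\Phi_i^v\big|(U_i-y_i)/\delta-\Xi_i^--\Xi_i^+\big|=O(N^{-\iota}).
\end{equation}

Consider the finitely many times $\tau$ of points with $\gamma>v/(2K)$. With probability tending to one, $\Phi_i^v\ne0$ only in bins that contain such a time, and $g(\tau)=1$ at each of them. In these bins, $\chi_i\to(\Delta X_\tau,\Delta\sigma_\tau^2)$ in probability, and $(\sigma_\pm,A_\pm^{(1)})$ converges to the one-sided limits at $\tau$.

The variable $\Xi_i^\pm$ is a polynomial in $(\sigma_\pm,A_\pm^{(1)})$. Up to fixed factors, its coefficients are
\[
\delta^{-1}\sum_j\big(1-\tfrac jk\big)\Delta_{i\pm j}W,\quad\delta\sum_j(\tilde W_{i\pm j}^2-1),\quad\delta\sum_j\tilde W_{i\pm j}\tilde e_{i\pm j},\quad\delta\sum_j(\tilde e_{i\pm j}^2-\E\tilde e_1^2).
\]
Given $\mu$, these are mutually uncorrelated sums of independent terms, and the windows for different $\tau$ and signs are eventually disjoint. By Lyapunov's theorem, they converge jointly to independent centered normals with variances $I_d/3$, $2$, $\pi^2\eta^2$ and $2\pi^4\eta^4$.

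The convergence is stable. Indeed, a bounded function of $(W,\mu)$ is an $L^1$ limit of functions of $\mu$ and of the increments of $W$ outside fixed neighborhoods of the times $\tau$. Given $\mu$, such functions are eventually independent of the sums. A general $\mathcal F$-measurable variable can be replaced by its conditional expectation given $(W,\mu)$.

For fixed $v$, the limit is thus $\sum_\tau\Phi(\Delta X_\tau/v)(0,\Delta X_\tau,2\Delta\sigma_\tau^2)\Xi_\tau$. Letting $v\to0$ proves the proposition.

By the delta method, $(\widehat R-R)/\delta$ has on $\{Q_\sigma>0,|R|<1\}$ a mixed normal limit with variance
\[
\frac1{Q_XQ_\sigma}\sum_{t:\Delta X_t\neq0}\Big(\Delta X_t-\frac D{Q_\sigma}\Delta\sigma_t^2\Big)^2(\Lambda_t+\Lambda_{t-}).
\]
This is positive because $|R|<1$. It remains to show that $\widehat{\mathrm{AVAR}}$ converges to it.

The statistics $U_{i+3qk}$ use disjoint sets of bins, and $\E_{l-k-1}[kU_l^2]\lesssim1$. Successive conditioning with \eqref{mom} and \eqref{sq} gives
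\[
\E\sum_i(\Phi_i^a-\Phi_i^v)(\hat x_i^2+U_i^2)\widehat\Lambda_i\lesssim v^{2-r}+o(1).
\]
So only the times $\tau$ need to be considered. The argument for \eqref{gau} also applies at $l=i+3qk$, where $y_l/\delta$ is conditionally $O(\delta)$ in $L^2$. As $JN^{-\iota}\to0$, we may replace $U_l/\delta$ by $\Xi_l^-+\Xi_l^+$ simultaneously for all $0<|q|\le J$. As $J\delta^2\to0$, the frozen coefficients converge to the one-sided limits uniformly in $q$. Given $\mu$, the four normalized sums are i.i.d.\ over $q$, with bounded fourth moments. Hence $\widehat\Lambda_i\to\Lambda_\tau+\Lambda_{\tau-}$ in probability, and the corollary follows. \qed

\subsection{Proof of Proposition \ref{p:vov}}

By \eqref{U},
\[
U_i=\sum_{|j|\le k}\Big(\big(1-\tfrac{|j|}k\big)\bar y_{i+j}+\operatorname{sign}(j)\frac{\nu_{i+j}}k\Big)+O(\delta^2).
\]
Insert this into $\frac3{2k}\sum_iU_i^2$. The $O(\delta^2)$ term contributes $O(\delta)$ in $L^1$. Products of terms from different bins, ordered by the later bin, form a martingale $\sum_l(c_l\bar y_l+c_l'\nu_l/k)$ with $\|c_l\|_2+\|c_l'\|_2\lesssim\delta$. They also contribute $O(\delta)$. Away from the boundary, the products $\bar y_l\nu_l$ cancel by parity. What remains is $\sum_l\bar y_l^2+3h\sum_l\nu_l^2+O_{L^1}(\delta^2)$.

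Since $\zeta_i-\zeta_{i-1}=\nu_i-\nu_{i-1}+O_{L^2}(\delta^2)$, the correction in $\widehat C$ equals $3h\sum_l\nu_l^2+O_{L^1}(\delta^2)$. By It\^o's formula, $\sum_l\bar y_l^2=[H(Z),H(Z)]_1+O_{L^1}(\delta^2)$. With Lemma~\ref{l:H} we obtain
\[
\E\big|\widehat C-[\sigma^2,\sigma^2]_1\big|\lesssim\delta+\theta .
\]
On $\mathcal P_r^{co}$ we have $[\sigma^2,\sigma^2]_1=\VoV+Q_\sigma$, so Proposition~\ref{p:up} completes the proof. \qed

\subsection{Proof of Propositions \ref{p:low} and \ref{p:blind}}

Constants may now depend on $\eta$. Take $X_0=0$, $b=0$, $\alpha=1$ and $\sigma^2=G(\Theta)$. Here $G:\mathbb R\to[1/4,2]$ has bounded derivatives of all orders, and $G(y)=1+y$ for $|y|\le1/2$. The process $\Theta$ is a L\'evy process whose Brownian part is driven by $W^{(2)}$. For each choice below, It\^o's formula shows that the assumptions hold with a fixed $K$. Put $s=1/20$.

\paragraph{Two bounds on the likelihood.}
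Discard the ancillary observation $Y_0$. Given $\Theta$ and $L$, the vector $(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$ minus the increments of $L$ is $N(0,\Sigma(\Theta))$, where
\[
\Sigma(\Theta)=\mathsf D(G(\Theta))+\eta^2\mathsf T,\qquad\mathsf D(f)=\operatorname{diag}\Big(\int_{(i-1)/n}^{i/n}f\Big).
\]
The tridiagonal matrix $\mathsf T$ has eigenvalues $4\sin^2((2j-1)\pi/(4n+2))$ and orthonormal eigenvectors with entries $O(n^{-1/2})$; compare \citet{gj01}. We have $\Sigma\ge\Sigma_0=I/(4n)+\eta^2\mathsf T$, and
\[
(\Sigma_0^{-2})_{ii}\lesssim n^{-1}\sum_{j\le n}(n^{-1}+\eta^2j^2n^{-2})^{-2}\lesssim nN .
\]
It follows that
\begin{equation}\label{hs}
\|\Sigma^{-1/2}\mathsf D(f)\Sigma^{-1/2}\|_{\HS}^2\le\operatorname{tr}\big(\mathsf D(f)^2\Sigma_0^{-2}\big)\lesssim N\|f\|_{L^2}^2 .
\end{equation}
The left-hand side is twice the variance of the score in the direction $\mathsf D(f)$. Integrating along a segment, we get
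\begin{equation}\label{tv}
\mathrm{TV}\big(N(0,\Sigma(\Theta)),N(0,\Sigma(\Theta'))\big)\lesssim\sqrt N\,\|\Theta-\Theta'\|_{L^2}.
\end{equation}

\begin{lem}\label{l:sm}
Fix the path of $L$, a bounded path $\vartheta$, a time $\tau$ and a measurable function $|f|\le1$. Let $\phi(y)=\E f(Y)$ when $\Theta=sW^{(2)}+\vartheta+y\1_{[\tau,1]}$. Then $|\phi^{(j)}(y)|\le C_j\delta^{-j}$ for $j\ge1$, uniformly in all these choices.
\end{lem}

\begin{proof}
Since $\vartheta$ is arbitrary, it suffices to take $y=0$. Write $\1_{[\tau,1]}=g_1+g_2$ with $g_1(t)=1\wedge((t-\tau)^+/\delta^2)$. Then $\|g_1'\|_{L^2}\le1/\delta$, and $g_2$ is bounded by one and supported on an interval of length $\delta^2$. By the Cameron--Martin formula, the shift $yg_1$ can be replaced by the density $\exp(y\xi-y^2\E\xi^2/2)$, where $\xi$ is centered normal with $\|\xi\|_2\lesssim1/\delta$.

The shift $yg_2$ enters through $\Sigma$. By \eqref{hs}, every $y$-derivative of $\Sigma$, multiplied by $\Sigma^{-1/2}$ on both sides, has Hilbert--Schmidt norm $O(\sqrt N\delta)=O(1/\delta)$. The $j$th derivative of the Gaussian log-density is a linear combination of two kinds of terms. These are centered quadratic forms in products of at most $j$ such matrices, and traces of products of between $2$ and $j$ of them. All its $L^q$ norms are therefore $O(\delta^{-j})$. The chain rule and H\"older's inequality show that the $j$th derivative of the joint density has $L^1$ norm $O(\delta^{-j})$.
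\end{proof}

\paragraph{Proposition \ref{p:low}.}
All models contain two types of points with intensity one and price jump $1$. They move $\Theta$ by $1/8$ and $1/16$, without compensation. We reveal the times and types of all points, which can only help the estimator. Let $\mathcal A$ be the event that each of the two types occurs exactly once, so $\P(\mathcal A)=e^{-2}$.

The rest of $\Theta$ will be an independent martingale with variance $s^2+o(1)$. By Kolmogorov's inequality, it stays in $[-1/4,1/4]$ with probability at least $0.9$. When it does and $\mathcal A$ occurs, we have $\sigma^2=1+\Theta$ and $Q_X\wedge Q_\sigma\ge1/64$. By the usual two-point argument, it suffices to give pairs of models with two properties. On $\mathcal A$, their laws are within $0.02$ in total variation. On the event just described, their targets concentrate at values separated by the claimed order.

\emph{The order $\delta$.} Let $t=c_0\delta$ with $c_0$ small. Change the second jump of $\Theta$ to $1/16+t$. By Lemma~\ref{l:sm}, the total variation distance on $\mathcal A$ is $O(c_0)$. Both $Q_\sigma=1/64+(1/16+t)^2$ and $R=(3/16+t)/\sqrt{2Q_\sigma}$ have nonzero derivative at $t=0$.

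For $\VoV$, change $s$ to $s(1+t)$ instead. Expand the Brownian motion in its Karhunen--Lo\`eve basis $\mathsf e_j=\sqrt2\sin((j-1/2)\pi\,\cdot)$, with eigenvalues of order $j^{-2}$. Rescaling the first $k$ coordinates changes their law by $O(t\sqrt k)=O(c_0)$ in total variation. Rescaling the others moves the path by $O(t/\sqrt k)$ in $L^2$, which costs $O(c_0)$ by \eqref{tv}.

\emph{The order $\rho/\ell$.} Add to both models price jumps of size $u$, arriving according to a Poisson process $\Pi$ of intensity $u^{-r}$. Put $v=u/(2\sqrt\ell)$ and $q=v^2u^{-r}=\rho/(4\ell)$.
\begin{itemize}
\item In model 0, these points do not move $\Theta$, and its Brownian variance is $s^2+q$.
\item In model 1, the Brownian variance is $s^2$. Each point moves $\Theta$ by an independent $N(0,v^2)$ variable, set to zero if its modulus exceeds $u$.
\end{itemize}
Both models belong to $\mathcal P_r^{co}$. The truncation acts at some point with probability $O(u^{-r}n^{-2})=o(1)$, so we may ignore it.

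Up to $O_\P(\rho u^{r/2})=o_\P(q)$, the small points add $(\rho,0,0)$ to $(Q_X,D,Q_\sigma)$ in model 0 and $(\rho,0,q)$ in model 1. Hence $Q_\sigma$, $R$ and $\VoV$ are each separated by order $q$.

Given the revealed points, $\Theta$ is Gaussian in both models, with the same mean. The covariance operators $C_0,C_1$ have the kernels $(s^2+q)(t\wedge t')$ and $s^2(t\wedge t')+v^2\Pi_{t\wedge t'}$. In the basis $(\mathsf e_j)$, the entries of $\mathsf E=C_1-C_0$ are
\[
\mathsf E_{jl}=v^2\int_0^1\Big(\int_t^1\mathsf e_j\Big)\Big(\int_t^1\mathsf e_l\Big)(d\Pi_t-u^{-r}dt),\qquad\text{so}\quad\E\mathsf E_{jl}^2\lesssim\frac{v^4u^{-r}}{j^2l^2}.
\]
Compress the operators to the first $N^2$ coordinates. Couple the centered coordinates as $C_0^{1/2}\xi$ and $C_1^{1/2}\xi$, with one standard normal vector $\xi$. Their mean squared distance is $\|\mathsf M\|_{\HS}^2$, where $\mathsf M=C_1^{1/2}-C_0^{1/2}$.

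Let $\mathcal L$ be left multiplication by $C_1^{1/2}$ and $\mathcal R$ right multiplication by $C_0^{1/2}$. These are commuting positive operators on matrices, and $(\mathcal L+\mathcal R)\mathsf M=\mathsf E$. We have $(\mathcal L+\mathcal R)^2\ge\mathcal L^2+\mathcal R^2$. Since $C_1\ge C_0/2$, the right-hand side dominates the map $\mathsf M'\mapsto(C_0\mathsf M'+\mathsf M'C_0)/2$. Inverting, we obtain
\[
\E\|\mathsf M\|_{\HS}^2\lesssim\sum_{j,l\le N^2}\frac{\E\mathsf E_{jl}^2}{j^{-2}+l^{-2}}\lesssim v^4u^{-r}\sum_{j,l\le N^2}\frac1{j^2+l^2}\lesssim\frac{u^{4-r}}{\ell}=\frac1{N\ell}.
\]
In either model, the remaining centered coordinates have expected squared norm $O(N^{-2})$. Any extension of the coupling thus satisfies $\E\|\Theta^0-\Theta^1\|_{L^2}^2=o(1/N)$. By \eqref{tv} and convexity, the total variation distance tends to zero. \qed

\paragraph{Proposition \ref{p:blind}.}
We combine moment matching, as in \citet{lns99}, with Lindeberg's replacement method. There are no price jumps. Let $v=\delta N^{-\iota}$, and fix an even $m\ge4$ with $(v/\delta)^mv^{-r}\to0$. A Vandermonde system provides a signed measure on $\{1,\dots,m-2\}$ with second moment one and vanishing moments of orders $3,\dots,m-1$. Dilate its negative and positive parts by $v$, and multiply them by $c_0v^{-r}$. For small $c_0$, this gives L\'evy measures $\lambda_0$ and $\lambda_1$ with $\int|y|^r\,d\lambda_j\le1$.

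Put $\Theta^j=sW^{(2)}+\tilde\Theta^j$. Here $\tilde\Theta^j$ is a compensated compound Poisson process with L\'evy measure $\lambda_j$. For $j=0$ it also includes an independent Brownian motion of variance $q=c_0v^{2-r}$, which in law just raises $s^2$ to $s^2+q$. The cumulants of $\tilde\Theta^0$ and $\tilde\Theta^1$ then agree up to order $m-1$. On $\{\sup|\Theta^j|\le1/2\}$, which has probability at least $0.9$, either target is within $o_\P(q)$ of a constant. The constants for the two models differ by $q\ge c_0N^{-(2-r)/4-\iota}$.

For fixed $n$, replace $\tilde\Theta^j$ by its step approximation on a grid of mesh $1/M$. Its increments are i.i.d. In the two models they have equal moments up to order $m-1$, and their $m$th moments are $O(v^{m-r}/M)+o(1/M)$. Exchange them one at a time, conditionally on the others. By Taylor's formula and Lemma~\ref{l:sm}, the $M$ exchanges alter $\E f(Y)$ by $O(\delta^{-m}v^{m-r})+o(1)$ as $M\to\infty$, uniformly in $|f|\le1$. By \eqref{tv}, the effect of the step approximation vanishes in the same limit. The total variation distance between the two models is therefore $O((v/\delta)^mv^{-r})$, which tends to zero. \qed

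\end{document}
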